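\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Lcal}{\mathcal{L}}

\title{A Pair-Counting Proof of the $N$-Step Policy Improvement Bound\\
for Reinforcement Learning with Verifiable Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{figure}[h!]
\centering
$\begin{array}{c|ccccc}
      & j=1   & j=2   & j=3     & j=4     & j=5\\ \hline
t=1   & \circ & \circ & \bullet & \bullet & \bullet\\
t=2   &       & \circ & \circ   & \bullet & \bullet\\
t=3   &       &       & \circ   & \circ   & \bullet\\
t=4   &       &       &         & \circ   & \circ\\
t=5   &       &       &         &         & \circ
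\end{array}$
\caption{\small Monomials of the sequence likelihood ratio, sorted by first
position $t$ and last position $j$ (here $T=5$, $N=2$). The $N$-step surrogate
keeps the cells $\circ$. Each of the $\binom{T-N+1}{2}$ cells $\bullet$ adds at
most $\xi(2\delta)^2$ to its bias.}
\label{fig:pairs}
\end{figure}

\begin{abstract}
The $N$-step forward-trace surrogate of Yoon et al.\ (2026) lies between the
token-level objective of PPO and exact importance sampling. Their main theorem
bounds its bias by $2\xi(T-N)(T-N+1)\delta^2$ and adds a finite-sample term,
where $T$ is the response length, $\xi$ bounds the reward, and $\delta$ is the
largest next-token total variation distance. Their argument combines a
performance difference lemma, a total variation inequality for sequential
distributions, and nested conditional expectations. We prove the same theorem,
with the same constants, by multiplying out one product. The surrogate omits
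exactly one term for each pair of positions at distance at least $N$, and each
term costs at most $\xi(2\delta)^2$. Counting the pairs gives the bias bound.
The finite-sample term follows from Hoeffding's inequality, as in the original.
A three-token example shows that the bias constant is optimal for all $N<T$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In reinforcement learning with verifiable rewards (RLVR), a language model $\pi$
is trained on responses $y=(y_1,\dots,y_T)$ drawn from an earlier policy $\mu$.
Let $\rho_t$ be the likelihood ratio of the $t$-th token. The gain in expected
reward is obtained by weighting the reward with $\rho_1\cdots\rho_T-1$. Because
this product can fluctuate widely, methods derived from PPO~\cite{ppo} work with
the weight $\sum_t(\rho_t-1)$ and accept a bias.

Yoon et al.~\cite{yoon} introduced the intermediate weight
$\sum_t(\rho_t-1)\Gamma^{(N)}_{t+1}$, in which the \emph{forward trace}
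$\Gamma^{(N)}_{t+1}$ multiplies up to $N-1$ ratios following position $t$. Their
main theorem quantifies the bias and the sampling error of this choice. To bound
the bias, they first derive an exact formula with untruncated traces. They then
compare, for each position, the laws under $\pi$ and $\mu$ of the part of the
response that the truncated trace does not cover.

Neither stage is needed. The difference between the exact weight and the
$N$-step weight is given by the polynomial identity
\begin{equation}
\label{eq:pairs}
\rho_1\cdots\rho_T-1-\sum_{t=1}^T(\rho_t-1)\Gamma^{(N)}_{t+1}
=\sum_{\substack{1\le t<j\le T\\ j-t\ge N}}
(\rho_t-1)\,\rho_{t+1}\cdots\rho_{j-1}\,(\rho_j-1),
\end{equation}
which is an instance of the distributive law (Figure~\ref{fig:pairs}). Suppose
the next-token distributions are within total variation distance $\delta$. When
the absolute value of a summand is averaged under $\mu$, each end factor
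contributes at most $2\delta$ and each middle factor contributes $1$. For
rewards bounded by $\xi$, the bias is therefore at most
\[
\xi\cdot(2\delta)^2\cdot\binom{T-N+1}{2}=2\xi(T-N)(T-N+1)\delta^2 ,
\]
which is the bound of~\cite{yoon}.

This note contributes the following.
\begin{itemize}
\item \textbf{A direct proof:} We prove the full theorem of~\cite{yoon}
(Theorem~\ref{thm:main}). The bias bound comes straight from the definitions,
with no auxiliary lemma. The whole argument is in Appendix~\ref{app:main}.
\item \textbf{Optimality of the constant:} Identity~\eqref{eq:pairs} suggests an
example in which all pairs contribute their maximum simultaneously, up to a
factor tending to one (Proposition~\ref{prop:tight}).
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

We use the setting of~\cite{yoon}. A prompt $x$ is fixed, and responses are
strings of $T$ tokens from a finite vocabulary $\mathcal V$. With
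$s_t:=(x,y_{<t})$, a policy gives $y$ the probability
$\pi(y)=\prod_{t=1}^T\pi(y_t|s_t)$ and has value
$\Jcal(\pi):=\EE_{y\sim\pi}[R(y)]$. For a rollout policy $\mu$ and a target
policy $\pi$, put
\[
\rho_t:=\frac{\pi(y_t|s_t)}{\mu(y_t|s_t)},
\qquad
\delta:=D^{\max}_{\mathrm{TV}}(\mu,\pi)
=\sup_s\frac12\sum_{a\in\mathcal V}\bigl|\pi(a|s)-\mu(a|s)\bigr| .
\]
As is implicit in~\cite{yoon}, the ratios must exist: $\pi(a|s)=0$ whenever
$\mu(a|s)=0$, and in that case we set the ratio to $1$. Thus
$\pi(y)=\mu(y)\rho_1\cdots\rho_T$. Empty products equal $1$.

\medskip\noindent
\textbf{The $N$-step surrogate.}
For $1\le N\le T$, let
\[
\Gamma^{(N)}_{t+1}:=\prod_{k=t+1}^{\min\{t+N-1,T\}}\rho_k,
\qquad
Z_N(y):=R(y)\sum_{t=1}^T(\rho_t-1)\Gamma^{(N)}_{t+1}.
\]
Given independent rollouts $y^{(1)},\dots,y^{(G)}\sim\mu$, the population and
empirical surrogates are
\[
\Lcal^{(N)}_\mu(\pi):=\EE_{y\sim\mu}[Z_N(y)],
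\qquad
\widehat\Lcal^{(N)}_\mu(\pi):=\frac1G\sum_{i=1}^G Z_N(y^{(i)}).
\]

\medskip\noindent
\textbf{Concentration.}
Like Yoon et al., we pass from one to the other by a classical inequality.

\begin{lemma}[Hoeffding~\cite{hoeffding}]
\label{lem:hoeffding}
Let $X_1,\dots,X_G$ be i.i.d.\ with $|X_i|\le B$, and let $\alpha\in(0,1)$. With
probability at least $1-\alpha$,
$\;\EE X_1\ge\frac1G\sum_iX_i-B\sqrt{2\log(1/\alpha)/G}$.
\end{lemma}

Appendix~\ref{app:hoeffding} recalls the textbook proof.

\section{$N$-Step Policy Improvement by Counting Pairs}
\label{sec:main}

Write $d_t:=\rho_t-1$ and regard $\rho_1\cdots\rho_T-1$ as a polynomial in
$d_1,\dots,d_T$. Our starting observation is that the $N$-step weight consists
of exactly those monomials whose positions fit in a window of $N$ consecutive
tokens. For instance, when $T=3$ and $N=2$,
\[
\rho_1\rho_2\rho_3-1
=\underbrace{(d_1+d_1d_2)+(d_2+d_2d_3)+d_3}_{\text{kept: }d_1\rho_2+d_2\rho_3+d_3}
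+\underbrace{d_1d_3+d_1d_2d_3}_{\text{omitted: }d_1\rho_2d_3}.
\]
Whether a monomial is kept depends only on its first and last positions, so we
group the monomials by these two positions.

\subsection{Theoretical Analysis}

This grouping proves the following theorem; see Appendix~\ref{app:main}.

\begin{theorem}[$N$-step policy improvement; Yoon et al.~\cite{yoon}]
\label{thm:main}
Fix $\mu$, $\pi$, $N\in\{1,\dots,T\}$ and $\alpha\in(0,1)$. Let $\xi,\epsilon>0$
satisfy $|R(y)|\le\xi$ and $|\rho_t-1|\le\epsilon$ for every $y$ and $t$. With
probability at least $1-\alpha$,
\begin{align}
\Jcal(\pi)-\Jcal(\mu)
&\ge\Lcal^{(N)}_\mu(\pi)-2\xi(T-N)(T-N+1)\delta^2
\label{eq:pop}\\
&\ge\widehat\Lcal^{(N)}_\mu(\pi)-2\xi(T-N)(T-N+1)\delta^2
-B_N\sqrt{\frac{2\log(1/\alpha)}{G}},
\label{eq:emp}
\end{align}
where $B_N:=\xi\epsilon\sum_{t=1}^T(1+\epsilon)^{\min\{N-1,T-t\}}$. As $N$
grows, the bias term decreases (strictly if $\delta>0$) and $B_N$ strictly
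increases.
\end{theorem}

As in~\cite{yoon}, the proof bounds the bias in absolute value, and
\eqref{eq:pop} is deterministic and does not use $\epsilon$.

\medskip\noindent
\textbf{What the proof removes.}
The original proof of~\eqref{eq:pop} \cite[Appendices B.1 and B.3]{yoon} has
five parts:
\begin{enumerate}
\item[(i)] a performance difference lemma, proved by telescoping;
\item[(ii)] a factorization of each full trace into $\Gamma^{(N)}_{t+1}$ and a
residual ratio;
\item[(iii)] an identity expressing the conditional mean deviation of that
residual as a total variation distance between laws of suffixes;
\item[(iv)] the inequality, quoted there as standard, that laws of $k$-token
suffixes are within distance $k\delta$;
\item[(v)] further conditioning to remove $\Gamma^{(N)}_{t+1}$ and bound
$|\rho_t-1|$, followed by a sum of position-dependent bounds.
\end{enumerate}
Here a single expansion replaces (i)--(iv), and (v) becomes one estimate that is
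the same for every pair. The only distributions we compare are next-token
distributions, for which the bound is the definition of $\delta$.

\medskip\noindent
\textbf{Why the grouping matters.}
Bounding the omitted monomials one by one would give
$(2\delta)^2(1+2\delta)^{j-t-1}$ for the pair $(t,j)$, which is exponential in
the distance. Summing them first turns the middle factors back into likelihood
ratios. These are nonnegative and only switch the sampling policy from $\mu$ to
$\pi$, so they cost nothing.

\subsection{Toy Example: The Constant Is Optimal}

The only loss in the proof of~\eqref{eq:pop}, when all states have the same
total variation distance, comes from taking absolute values. This loss is small
if the ratios rarely differ from $1$, since two pairs are then seldom active in
the same response.

Take $\mathcal V=\{-1,0,1\}$, $0<\epsilon\le1$ and $0<p<1/2$. At every state, let
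\[
\mu(\pm1|s)=p,\qquad \mu(0|s)=1-2p,\qquad \pi(a|s)=(1+\epsilon a)\,\mu(a|s).
\]
Then $\rho_t-1=\epsilon y_t$ and $\delta=\epsilon p$. Set $R(y)=-\xi y_ty_j$ if
$y$ has exactly two nonzero tokens and their positions satisfy $j-t\ge N$. Set
$R(y)=0$ otherwise.

\begin{proposition}[Tightness]
\label{prop:tight}
In this example, for $1\le N<T$,
\[
\Jcal(\pi)-\Jcal(\mu)
=\Lcal^{(N)}_\mu(\pi)-2\xi(T-N)(T-N+1)\delta^2\,(1-2p)^{T-2}.
\]
\end{proposition}

The calculation is in Appendix~\ref{app:tight}. Letting $p\to0$ shows that the
coefficient of $\xi\delta^2$ in~\eqref{eq:pop} cannot be lowered for any $N<T$.
The example uses rewards of both signs, as the theorem allows. We make no
optimality claim for nonnegative rewards or for $B_N$.

\section{Conclusion}

The $N$-step surrogate keeps the monomials of the likelihood ratio that span at
most $N$ tokens. Its bias bound is the number of pairs of positions that do not
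fit in such a window, times $\xi(2\delta)^2$. This description gives the theorem
of Yoon et al.\ without a performance difference lemma or a sequence-level
divergence estimate, and it shows why the constant cannot be improved.

\begin{thebibliography}{99}\small

\bibitem{hoeffding} W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{kakade} S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.

\bibitem{li} Y.~Li, J.~Liu, J.~Xu, Y.~Tong, Z.~Li, Q.~Liu, and B.~Wang.
Trust region masking for long-horizon LLM reinforcement learning.
arXiv:2512.23075, 2025.

\bibitem{liu} K.~Liu and G.~Xiong.
Learning multi-agent orchestration: Higher-order interactions in policy
improvement. arXiv:2611.07495, 2026.

\bibitem{mao} R.~Mao, X.~Zhou, L.~Tao, et al.
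Beyond uniform token-level trust region in LLM reinforcement learning.
arXiv:2606.10968, 2026.

\bibitem{qi} P.~Qi, X.~Zhou, Z.~Liu, T.~Pang, C.~Du, M.~Lin, and W.~S.~Lee.
Rethinking the trust region in LLM reinforcement learning.
arXiv:2602.04879, 2026.

\bibitem{trpo} J.~Schulman, S.~Levine, P.~Abbeel, M.~Jordan, and P.~Moritz.
Trust region policy optimization. \emph{ICML}, 2015.

\bibitem{ppo} J.~Schulman, F.~Wolski, P.~Dhariwal, A.~Radford, and O.~Klimov.
Proximal policy optimization algorithms. arXiv:1707.06347, 2017.

\bibitem{tang} Y.~Tang, M.~Valko, and R.~Munos.
Taylor expansion policy optimization. \emph{ICML}, 2020. arXiv:2003.06259.

\bibitem{tomczak} M.~B.~Tomczak, D.~Kim, P.~Vrancx, and K.-E.~Kim.
Policy optimization through approximate importance sampling.
arXiv:1910.03857, 2019.

\bibitem{yoon} D.~Yoon, H.~Kang, J.~Lee, B.~Kim, G.~Shin, S.~Park, and M.-h.~Oh.
Multi-step likelihood-ratio correction for reinforcement learning with
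verifiable rewards. arXiv:2605.20865, 2026.

\bibitem{zheng} C.~Zheng, K.~Dang, B.~Yu, et al.
Stabilizing reinforcement learning with LLMs: Formulation and practices.
arXiv:2512.01374, 2025.

\end{thebibliography}

\appendix

\section{Related Works}
\label{app:related}

\paragraph{Policy improvement bounds.}
Lower bounds made of a surrogate and a quadratic penalty go back to Kakade and
Langford~\cite{kakade} and Schulman et al.~\cite{trpo}. The case $N=1$
of~\eqref{eq:pop} is due to Qi et al.~\cite[Theorem 3.2]{qi}. Mao et
al.~\cite{mao} refine that case to position-dependent divergences. Their bound
is also a double sum over positions, obtained from the performance difference
identity and a maximal coupling of suffixes. Li et al.~\cite{li} give further
error bounds for the token-level surrogate. In discounted problems, Tomczak et
al.~\cite{tomczak} trade bias against variance by damping the ratios of earlier
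actions.

\paragraph{Expansions of the likelihood ratio.}
Expanding in the variables $\rho_t-1$ is an established idea. Zheng et
al.~\cite{zheng} justify token-level objectives by keeping the linear terms.
Tang et al.~\cite{tang} build higher-order surrogates by truncating according to
degree, and they bound the remainder. Liu and Xiong~\cite{liu} use an exact
interaction expansion in a multi-agent setting. Grouping terms by their first
and last perturbation is also a familiar device: for $N=1$,
\eqref{eq:pairs} is a finite-product analogue of the twice-iterated resolvent
identity. What we add is the observation that the forward trace truncates this
expansion according to \emph{span}, and the proof that follows from it.

\paragraph{Connection with Yoon et al.~\cite{yoon}.}
The surrogate, Theorem~\ref{thm:main}, and the application of Hoeffding's
inequality in Step~3 below are theirs. Theirs is the only earlier proof for
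general $N$ that we know of. The right side of~\eqref{eq:pairs} could also be
reached from their performance difference lemma by telescoping each residual
ratio once more. The expansion produces it at once and contains that lemma as
the case $N=T$, where the sum over pairs is empty.

\section{Detailed Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
\textbf{Step 1: Expansion.}
With $d_k=\rho_k-1$, the distributive law gives
\[
\rho_1\cdots\rho_T-1=\sum_{\emptyset\ne A\subseteq\{1,\dots,T\}}\ \prod_{k\in A}d_k .
\]
In a sum of such monomials, a position $k$ that may freely be in or out of $A$
contributes the factor $1+d_k=\rho_k$. So the sets with $\min A=t$ and
$\max A<t+N$ contribute $d_t\Gamma^{(N)}_{t+1}$, and the sets with $\min A=t$
and $\max A=j\ge t+N$ contribute
\[
W_{t,j}:=d_t\,\rho_{t+1}\cdots\rho_{j-1}\,d_j .
\]
Every $A$ lies in exactly one of these classes, which proves~\eqref{eq:pairs}.

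\medskip\noindent
\textbf{Step 2: One estimate per pair.}
We have $\mu(y)\,|W_{t,j}|=\prod_{k=1}^T w_k(y_k|s_k)$, where
\[
w_k=|\pi-\mu|\ \text{ for } k\in\{t,j\},\qquad
w_k=\pi\ \text{ for } t<k<j,\qquad
w_k=\mu\ \text{ otherwise}.
\]
At every state $s$, the sum $\sum_a w_k(a|s)$ is at most $2\delta$ for
$k\in\{t,j\}$ and equals $1$ for all other $k$. Summing over
$y_T,y_{T-1},\dots,y_1$, in this order, gives $\EE_\mu|W_{t,j}|\le(2\delta)^2$.
Now multiply~\eqref{eq:pairs} by $\mu(y)R(y)$ and sum over $y$. There are
$1+2+\dots+(T-N)$ pairs with $j-t\ge N$, so
\[
\bigl|\Jcal(\pi)-\Jcal(\mu)-\Lcal^{(N)}_\mu(\pi)\bigr|
\le\xi\sum_{j-t\ge N}\EE_\mu|W_{t,j}|
\le2\xi(T-N)(T-N+1)\delta^2 .
\]
This gives~\eqref{eq:pop}.

\medskip\noindent
\textbf{Step 3: Sampling error and monotonicity.}
The trace $\Gamma^{(N)}_{t+1}$ has $\min\{N-1,T-t\}$ factors, each in
$[0,1+\epsilon]$. Hence $|Z_N|\le B_N$, and Lemma~\ref{lem:hoeffding} with
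$X_i=Z_N(y^{(i)})$ gives~\eqref{eq:emp}. When $N<T$ is raised by one, the number
of pairs drops, no exponent in $B_N$ drops, and the exponent at $t=1$ rises.
\end{proof}

\subsection{Proof of Tightness}
\label{app:tight}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
There are $4\binom{T-N+1}{2}$ responses with $R(y)\ne0$, and each has
probability $p^2(1-2p)^{T-2}$ under $\mu$. If such a response has its nonzero
tokens at $t<j$, then the right side of~\eqref{eq:pairs} reduces to
$W_{t,j}=\epsilon^2y_ty_j$, and $R(y)W_{t,j}=-\xi\epsilon^2$. Therefore
\[
\Jcal(\pi)-\Jcal(\mu)-\Lcal^{(N)}_\mu(\pi)
=-4\xi\binom{T-N+1}{2}(\epsilon p)^2(1-2p)^{T-2}.
\]
Substituting $\delta=\epsilon p$ gives the claim.
\end{proof}

\subsection{Proof of Hoeffding's Inequality}
\label{app:hoeffding}

\begin{proof}[Proof of Lemma~\ref{lem:hoeffding} (standard)]
Assume $B>0$, the case $B=0$ being trivial, and let
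$\psi(\lambda):=\log\EE\,e^{\lambda(X_1-\EE X_1)}$. Then $\psi(0)=\psi'(0)=0$.
Also $\psi''(\lambda)$ is the variance of $X_1$ under the law tilted by
$e^{\lambda X_1}$, so $\psi''\le B^2$ and $\psi(\lambda)\le\lambda^2B^2/2$. For
$a>0$, Markov's inequality with $\lambda=a/B^2$ gives
\[
\mathbb P\Bigl(\tfrac1G\textstyle\sum_iX_i-\EE X_1\ge a\Bigr)
\le e^{G(\psi(\lambda)-\lambda a)}\le e^{-Ga^2/(2B^2)} .
\]
Take $a=B\sqrt{2\log(1/\alpha)/G}$.
\end{proof}

\end{document}
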